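# Convergence of the Monte Carlo Metropolis-Hastings Algorithm: A Counterexample and a Short Proof Under a Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**The main theorem of Liang and Jin (2013) asserts that, under three conditions, the Monte Carlo Metropolis-Hastings (MCMH) chain eventually stays close to the posterior in total variation once the auxiliary sample is large. We show that the theorem is false as stated: in a Bernoulli model satisfying all three conditions, the chain is transient for every auxiliary sample size. We then prove that, under the same conditions, the conclusion holds if and only if the chain satisfies a tightness condition. The proof consists of one telescoping inequality and two monotone limits. We verify the added condition for exponential families on finite sample spaces, with Gaussian random walk proposals, irreducible auxiliary chains started afresh at each iteration, and a prior that is Gaussian or uniform on a box. If the two limits in the theorem are taken in the opposite order, the original conditions suffice.**

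## 1 Introduction

Many models for lattice and network data have a likelihood that is known only up to a factor depending on the parameter:

$$f(x|\theta)=\frac{g(x,\theta)}{\kappa(\theta)},\qquad x\in\mathcal X,\ \theta\in\Theta. \tag{1.1}$$

With prior density $p$, the posterior is

$$\pi(\theta)\propto \frac{g(x,\theta)p(\theta)}{\kappa(\theta)}. \tag{1.2}$$

A Metropolis-Hastings (MH) move from $\theta$ to $\vartheta$ requires the unavailable ratio $\kappa(\vartheta)/\kappa(\theta)$. Møller, Pettitt, Reeves, and Berthelsen (2006) and Murray, Ghahramani, and MacKay (2006) cancel this ratio by means of an exact draw from the model. The MCMH algorithm of Liang and Jin (2013) instead estimates it from $m$ auxiliary draws, which need not be exact. Their theorem 1 states that the long-run error vanishes as $m\to\infty$, assuming only that the exact MH chain is ergodic and that the estimator is positive, finite, and consistent.

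Later analyses of such noisy chains assume more. Alquier, Friel, Everitt, and Boland (2016) obtain explicit bounds for a uniformly ergodic exact chain and a uniformly small one-step error. Medina-Aguayo, Lee, and Roberts (2016) and Medina-Aguayo, Rudolf, and Schweizer (2020) treat geometrically ergodic exact chains under further control of the noise. The 2016 paper of Medina-Aguayo et al. also shows that noisy chains can be transient.

This letter looks for a short proof of Liang and Jin's theorem. **No proof of the theorem as stated is possible, because it is false** (theorem 1 below). We prove instead that, under their conditions, the conclusion is equivalent to a tightness condition (theorem 2). Since that condition is necessary, the result covers every instance in which their theorem is true. Its proof needs no convergence rate for the exact chain, no uniformity of the estimator in $\theta$, and no stationary distribution for the MCMH chain. None of Liang and Jin's lemmas is assumed.

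Section 2 presents the algorithm, the counterexample, and the corrected theorem. Sections 3 and 4 check the added condition for the two model classes studied by Liang and Jin. Section 5 relates the argument to earlier work, and section 6 concludes. The proofs are in appendix A.

## 2 The Monte Carlo Metropolis-Hastings Algorithm

**2.1 The Algorithm.** The theorem in question concerns the variant called MCMH-II. Let $Q$ be a proposal kernel, and write

$$R(\theta,\vartheta)=\frac{\kappa(\vartheta)}{\kappa(\theta)},\qquad r(\theta,\vartheta)=\frac{1}{R(\theta,\vartheta)}\,\frac{g(x,\vartheta)p(\vartheta)Q(\vartheta,\theta)}{g(x,\theta)p(\theta)Q(\theta,\vartheta)}.$$

From the state $\theta$, one iteration runs as follows.

*Algorithm MCMH-II*

1. Propose $\vartheta\sim Q(\theta,\cdot)$.
2. Independently, generate $\boldsymbol y=(y_1,\dots,y_m)$ from a law $f_\theta^m$, given by an exact or Markov chain sampler for $f(\cdot|\theta)$. Compute
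$$\widehat R_m=\frac1m\sum_{i=1}^m\frac{g(y_i,\vartheta)}{g(y_i,\theta)}.$$
3. Move to $\vartheta$ with probability $\tilde\alpha=1\wedge(\gamma_m r)$, where $\gamma_m=R/\widehat R_m$. Otherwise stay at $\theta$.

Proposals with zero prior density are rejected. Let $E_\theta$ and $\Pr_\theta$ refer to the draws in steps 1 and 2. The transition kernel is

$$\tilde P_m(\theta,A)=1_A(\theta)+E_\theta\big[\tilde\alpha\,\{1_A(\vartheta)-1_A(\theta)\}\big]. \tag{2.1}$$

The exact MH kernel $P$ is given by the same formula with $\alpha=1\wedge r$ in place of $\tilde\alpha$.

As in Tierney (1994), the $\sigma$-field on $\Theta$ is countably generated, so distances between kernels are measurable functions of $\theta$. We write $\mu(h)=\int h\,d\mu$ and

$$\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|=\sup_{0\le h\le1}|\mu(h)-\nu(h)|.$$

This is half of Tierney's norm, which affects none of the conclusions.

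**2.2 A Counterexample.** Liang and Jin impose three conditions.

$A_1$: $P$ is irreducible and aperiodic, $\pi P=\pi$, and $\|P^k(\theta,\cdot)-\pi\|\to0$ for every $\theta$.

$A_2$: For all $\theta,\vartheta$, we have $0<\gamma_m<\infty$ almost surely.

$A_3$: For every $\theta$ and $\epsilon>0$, $\Pr_\theta(|\log\gamma_m|>\epsilon)\to0$ as $m\to\infty$.

Their conclusion is that, for every $\theta_0$ and $\varepsilon\in(0,1]$, there are integers $M(\varepsilon,\theta_0)$ and $K(\varepsilon,\theta_0,m)$ such that $\|\tilde P_m^k(\theta_0,\cdot)-\pi\|\le\varepsilon$ whenever $m>M$ and $k>K$. Equivalently, for every $\theta_0$,

$$\lim_{m\to\infty}\ \limsup_{k\to\infty}\ \|\tilde P_m^k(\theta_0,\cdot)-\pi\|=0. \tag{2.2}$$

Consider the following model, with $\Theta=\{1,2,\dots\}$, $\mathcal X=\{0,1\}$, and observation $x=0$.

- Set $g(y,\theta)=2$ if $y$ and $\theta$ have the same parity, and $g(y,\theta)=1$ otherwise. Thus $\kappa\equiv3$.
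- Take the proper prior $p(\theta)\propto\theta^{-2}/g(0,\theta)$, so that $\pi(\theta)\propto\theta^{-2}$.
- Propose $\theta+1$ with probability $2/3$ and $\max(\theta-1,1)$ with probability $1/3$.
- Draw $y_1,\dots,y_m$ independently and exactly from $f(\cdot|\theta)$.

**Theorem 1.** *In this model, $A_1$ and $A_2$ hold, and $A_3$ holds uniformly in $\theta$. Nevertheless, for every $m\ge1$, the kernel $\tilde P_m$ is transient, and for every $\theta_0$,*

$$\lim_{k\to\infty}\|\tilde P_m^k(\theta_0,\cdot)-\pi\|=1.$$

The reason is that $\widehat R_m$ is unbiased but its reciprocal is not. Every upward transition probability is multiplied by the same factor $b_m>1$, and the downward ones are unchanged. Although $b_m\to1$, the factor $b_m^\theta$ overwhelms the tail $\theta^{-2}$ for each fixed $m$.

The published proof fails in two places. First, its lemma 1 infers the existence of a stationary distribution from irreducibility and aperiodicity. The model above satisfies that lemma's hypotheses and has no stationary distribution for $\tilde P_m$. Second, its last step chooses a time $k_0$ depending on $m$, while the required size of $m$ depends on $k_0$. Remark 1 in appendix A shows that this second gap remains even if $\tilde P_m$ is assumed ergodic.

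**2.3 Convergence.** Fix $\theta_0$ and let $\mu_{m,k}=\tilde P_m^k(\theta_0,\cdot)$. For measurable $h:\Theta\to[0,1]$, define

$$L(h)=\limsup_{m\to\infty}\ \limsup_{k\to\infty}\ \mu_{m,k}(h),$$

and write $L(B)=L(1_B)$ for a set $B$. The missing condition is the following form of tightness.

$A_4$: If measurable sets $B_j$ decrease to $\emptyset$, then $L(B_j)\to0$.

Condition $A_4$ involves neither $\pi$ nor $P$. It is automatic when $\Theta$ is finite. When $\Theta$ is countable, it says that $L(\Theta\setminus F)$ can be made arbitrarily small by choosing a finite set $F$.

The proof compares two errors,

$$\Delta_m(\theta)=\|\tilde P_m(\theta,\cdot)-P(\theta,\cdot)\|,\qquad e_n(\theta)=\|P^n(\theta,\cdot)-\pi\|.$$

Lemma 1 deals with a single step, and lemma 2 with a block of steps.

**Lemma 1.** *Under $A_2$ and $A_3$, $\Delta_m(\theta)\to0$ for every $\theta$.*

**Lemma 2.** *For all $m,n\ge1$ and $k\ge0$,*

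$$\|\mu_{m,k+n}-\mu_{m,k}P^n\|\le\sum_{l=k}^{k+n-1}\mu_{m,l}(\Delta_m).$$

Applying lemma 2 to the last $n$ steps of a long run gives the corrected theorem.

**Theorem 2.** *Assume $A_1$, $A_2$, and $A_3$, and fix $\theta_0$. Then equation 2.2 holds if and only if $A_4$ holds.*

Applying it to the first steps shows what survives without $A_4$: the threshold for $m$ must be allowed to depend on the length of the run.

**Theorem 3.** *Assume $A_1$, $A_2$, and $A_3$. Then, for every $\theta_0$,*

$$\lim_{k\to\infty}\ \lim_{m\to\infty}\ \|\tilde P_m^k(\theta_0,\cdot)-\pi\|=0.$$

On continuous spaces, $A_4$ can be checked as follows. Call a measurable set $C\subset\Theta$ *admissible* if there are a finite measure $\eta$ on $C$ and a constant $c\in(0,1]$ such that

- $Q(\theta,B)\le\eta(B)$ for all $\theta\in\Theta$ and all measurable $B\subset C$;
- $E_\theta\tilde\alpha\ge c$ for all $\theta\in C$ and all $m$.

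**Lemma 3.** *If $L(\Theta\setminus C)$ can be made arbitrarily small by choosing $C$ admissible, then $A_4$ holds.*

## 3 Spatial Autologistic Models

The autologistic model (Besag, 1974) is an exponential family on a finite set of spin configurations. We use only the following features of the model and sampler.

$E$: The space $\mathcal X$ is finite, and $g(y,\theta)=\exp\{\theta^TS(y)\}$ with $\theta\in\mathbb R^d$. The proposal is $N_d(\theta,s^2I_d)$ with $s>0$. The auxiliary draws are $m$ successive states of an irreducible Markov chain on $\mathcal X$ with stationary law $f(\cdot|\theta)$. The transition matrix and initial law of that chain are measurable functions of $\theta$ alone.

Condition $E$ allows exact sampling. It also allows Gibbs sweeps started at the observed data, with no burn-in.

**Corollary 1.** *Assume $E$, and let the prior be uniform on a compact box $\Theta$ with nonempty interior. Then equation 2.2 holds for every $\theta_0\in\Theta$.*

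This covers the model, the prior on $[-1,1]\times[0,1]$, and the proposal in section 3 of Liang and Jin (2013).

## 4 Exponential Random Graph Models

An exponential random graph model on a fixed set of nodes is also an exponential family on a finite space. Liang and Jin give it a Gaussian prior, so the parameter space is unbounded. Here the prior supplies the tightness.

**Corollary 2.** *Assume $E$, and let the prior be $N_d(0,\tau^2I_d)$ on $\Theta=\mathbb R^d$, with $\tau>0$. Then equation 2.2 holds for every $\theta_0$.*

No bound on the mixing time of the auxiliary chain is required, so that chain may become arbitrarily slow as $|\theta|$ grows. Both corollaries concern the kernel 2.1. We make no claim about implementations that carry auxiliary draws from one iteration to the next, such as Liang and Jin's MCMH-I or their resampling initialization.

## 5 MCMH, Noisy MH, and Perturbation Theory

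The closest precedent for theorem 1 is the work of Medina-Aguayo et al. (2016). They construct transient noisy chains on the positive integers with nearest-neighbor proposals and also examine them as the sample size grows. Our example follows their template, and the expected reciprocal weight that drives it appears in their lemma 3.3. What we add is a realization by the MCMH estimator itself, with weights in $[1/2,2]$ and with $A_1$ to $A_3$ satisfied.

Lemmas 1 and 2 are standard. Lemma 1 is essentially lemma 2 of Liang and Jin, whose analysis follows Andrieu and Roberts (2009). Telescoping sums underlie the perturbation bounds of Mitrophanov (2005) and Medina-Aguayo et al. (2020); Rudolf, Smith, and Quiroz (2024) give a survey. Comparing only the last $n$ steps with an ideal chain is the device used by Roberts and Rosenthal (2007) for adaptive MCMC, and $A_4$ plays a role similar to their containment condition.

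Tightness is a classical route to convergence of stationary distributions; see Karr (1975) for weak convergence and Seneta (1980) for truncations of countable chains. Glynn and Zheng (2025) relate such convergence to the interchange of the two limits. The drift calculation for corollary 2 is of the type used by Mengersen and Tweedie (1996) and Roberts and Tweedie (1996).

The simplification in theorem 2 comes from using monotone limits where the quantitative theory uses rates. Both error functions decrease pointwise to zero, once $\Delta_m$ is replaced by its tail supremum, and $A_4$ says exactly that $L$ respects such limits. There is therefore no need to prove that $\tilde P_m$ is irreducible, aperiodic, or recurrent. The cost is that we obtain no rate in $m$, which the bounds of Alquier et al. (2016) and Medina-Aguayo et al. (2020) provide under their stronger assumptions.

## 6 Conclusion

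Ergodicity of the exact chain and consistency of the ratio estimator do not guarantee long-run accuracy of MCMH-II. Under $A_1$ to $A_3$, they guarantee accuracy for a long fixed run when $m$ is then taken large. Accuracy for all sufficiently long runs, in the sense of equation 2.2, is equivalent to the tightness condition $A_4$. Under the sampling assumptions in $E$, that condition holds for the autologistic and random graph posteriors considered by Liang and Jin.

## Appendix A: Proofs

**Proof of Theorem 1.** The kernel $P$ is irreducible on a countable space, has $P(1,1)>0$, and is reversible with respect to $\pi$. Hence $A_1$ holds. Since $R=1$ and $\widehat R_m\in[1/2,2]$, so does $A_2$.

For $\vartheta=\theta\pm1$, each summand of $\widehat R_m$ equals $1/2$ with probability $2/3$ and $2$ with probability $1/3$. Its mean is $1$, and its law does not depend on $\theta$. For $\vartheta=\theta$, we have $\widehat R_m=1$. The law of large numbers therefore gives $A_3$, uniformly in $\theta$.

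For $\vartheta=\theta\pm1$, the variable $\widehat R_m$ is not constant, so Jensen's inequality gives

$$b_m:=E\big[1/\widehat R_m\big]>1.$$

The exact ratios are

$$r(\theta,\theta+1)=\frac{\theta^2}{2(\theta+1)^2}<\frac12,\qquad r(\theta+1,\theta)=\frac1{r(\theta,\theta+1)}>2.$$

Since $\gamma_m\in[1/2,2]$, an upward proposal has $\tilde\alpha=\gamma_mr<1$, and a downward proposal has $\tilde\alpha=1$. In particular, the rejection probability is positive at every state, and

$$\tilde P_m(\theta,\theta+1)=\frac{b_m\theta^2}{3(\theta+1)^2},\qquad \tilde P_m(\theta+1,\theta)=\frac13. \tag{A.1}$$

An irreducible birth-and-death chain with upward probabilities $u_\theta$ and downward probabilities $v_\theta$ is transient if $\sum_{n\ge2}\prod_{\theta=2}^n(v_\theta/u_\theta)<\infty$ (Norris, 1997, example 1.3.4; holding steps do not affect this criterion). Here the product equals $(n+1)^2/(4b_m^{n-1})$, which is summable.

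Thus $\tilde P_m$ is transient, and $\tilde P_m^k(\theta_0,F)\to0$ for every finite $F$. It follows that $\liminf_k\|\tilde P_m^k(\theta_0,\cdot)-\pi\|\ge\pi(F)$. Let $F$ increase to $\Theta$. ∎

**Remark 1.** Equation 2.2 can also fail along a sequence of ergodic kernels. Let $m$ be a multiple of 3, and choose an integer $N_m>m$. At states $\theta\ge N_m$, let $\boldsymbol y$ be a uniformly random ordering of $2m/3$ values with the parity of $\theta$ and $m/3$ values with the other parity. Each $y_i$ still has law $f(\cdot|\theta)$, but now $\widehat R_m=1$ at these states. Conditions $A_1$ to $A_3$ remain true.

The factor $b_m$ in equation A.1 now appears only for $\theta<N_m$. By detailed balance, the chain is ergodic with stationary law

$$\tilde\pi_m(\theta)\propto\theta^{-2}b_m^{\min(\theta,N_m)}.$$

Hence $\tilde\pi_m(\{1,\dots,m\})\le2N_m^2b_m^{m-N_m}$, which is at most $1/m$ if $N_m$ is large enough. With this choice, $\|\tilde\pi_m-\pi\|\to1$ along the multiples of 3.

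**Proof of Lemma 1.** The function $t\mapsto1\wedge(re^t)$ is 1-Lipschitz and takes values in $[0,1]$. Therefore $|\tilde\alpha-\alpha|\le1\wedge|\log\gamma_m|$. By equation 2.1, for every $\epsilon>0$,

$$\Delta_m(\theta)\le E_\theta|\tilde\alpha-\alpha|\le\epsilon+\Pr\nolimits_\theta(|\log\gamma_m|>\epsilon).$$

Now apply $A_3$. ∎

**Proof of Lemma 2.** Write

$$\mu_{m,k+n}-\mu_{m,k}P^n=\sum_{l=k}^{k+n-1}\big(\mu_{m,l}\tilde P_m-\mu_{m,l}P\big)P^{k+n-1-l}.$$

A Markov kernel does not increase total variation distance, so the term with index $l$ has norm at most $\mu_{m,l}(\Delta_m)$. ∎

**Proof of Theorem 2.** Suppose $A_4$ holds. If functions $h_j:\Theta\to[0,1]$ decrease pointwise to $0$, then $L(h_j)\to0$. Indeed, $L(h_j)\le\epsilon+L(\{h_j>\epsilon\})$, and these sets decrease to $\emptyset$.

There are two such sequences. The functions $\bar\Delta_j=\sup_{m\ge j}\Delta_m$ decrease to $0$ by lemma 1. The functions $e_n$ decrease because $\pi P=\pi$, and they tend to $0$ by $A_1$.

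Since $\|\mu_{m,k}P^n-\pi\|\le\mu_{m,k}(e_n)$, lemma 2 gives, for $m\ge j$,

$$\|\mu_{m,k+n}-\pi\|\le\mu_{m,k}(e_n)+\sum_{l=k}^{k+n-1}\mu_{m,l}(\bar\Delta_j).$$

With $n$ and $j$ fixed, take upper limits in $k$ and then in $m$:

$$\limsup_{m\to\infty}\ \limsup_{k\to\infty}\ \|\mu_{m,k}-\pi\|\le L(e_n)+nL(\bar\Delta_j).$$

Let $j\to\infty$ and then $n\to\infty$ to obtain equation 2.2.

Conversely, equation 2.2 gives $L(B)=\pi(B)$ for every measurable $B$. Condition $A_4$ then follows from the countable additivity of $\pi$. ∎

**Proof of Theorem 3.** Put $a_{m,n}=\|\mu_{m,n}-P^n(\theta_0,\cdot)\|$, so that $a_{m,0}=0$. Lemma 2 with $k=0$ gives

$$a_{m,n}\le\sum_{l<n}\mu_{m,l}(\Delta_m)\le\sum_{l<n}\big\{P^l\Delta_m(\theta_0)+a_{m,l}\big\}.$$

By lemma 1 and bounded convergence, $P^l\Delta_m(\theta_0)\to0$ for each $l$. Induction on $n$ then gives $a_{m,n}\to0$ as $m\to\infty$. The inner limit in the theorem is thus $e_k(\theta_0)$, which tends to $0$ by $A_1$. ∎

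**Proof of Lemma 3.** Let $C$ be admissible and $B\subset C$. Equation 2.1 gives $\tilde P_m(\theta,B)\le\eta(B)+(1-c)1_B(\theta)$, so

$$\mu_{m,k+1}(B)\le\eta(B)+(1-c)\mu_{m,k}(B).$$

Iterating yields $L(B)\le\eta(B)/c$. If $B_j$ decreases to $\emptyset$, then

$$L(B_j)\le\eta(B_j\cap C)/c+L(\Theta\setminus C).$$

The first term tends to $0$, and the second can be made arbitrarily small. ∎

**Proof of Corollaries 1 and 2.** We check the hypotheses of theorem 2.

The proposal and posterior densities are positive on $\Theta$, so $P$ is $\pi$-irreducible and aperiodic. An MH kernel with these properties converges to $\pi$ in total variation from every starting point (Tierney, 1994, theorem 1 and corollary 2). This gives $A_1$. Condition $A_2$ holds because $g$ is positive and finite. For fixed $\theta$ and $\vartheta$, the ergodic theorem for finite irreducible chains gives $\widehat R_m\to R$ in probability. Bounded convergence in $\vartheta$ then gives $A_3$.

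For $A_4$, write $\xi=\vartheta-\theta$ and $D=\max_y|S(y)-S(x)|$. Then

$$\gamma_mr=\frac{p(\vartheta)}{p(\theta)}\left[\frac1m\sum_{i=1}^m e^{\xi^T\{S(y_i)-S(x)\}}\right]^{-1}.$$

Consequently, for every $m$ and every auxiliary sample,

$$\alpha^-\le\tilde\alpha\le\alpha^+,\qquad\text{where }\ \alpha^\pm=1\wedge\left\{\frac{p(\vartheta)}{p(\theta)}e^{\pm D|\xi|}\right\}. \tag{A.2}$$

Every compact $C\subset\Theta$ of positive volume is admissible. Indeed, the proposal density is bounded, so $\eta$ can be a multiple of Lebesgue measure on $C$. Moreover, $\alpha^-$ and the proposal density are both bounded away from zero on $C\times C$, which supplies $c$. Taking $C=\Theta$ in lemma 3 proves corollary 1.

For corollary 2, let $V(\theta)=e^{|\theta|}$ and $z=|\theta+\xi|-|\theta|$. By equations 2.1 and A.2,

$$\frac{\tilde P_mV(\theta)}{V(\theta)}-1=E_\theta[\tilde\alpha(e^z-1)]\le E\big[\alpha^+(e^z-1)_+-\alpha^-(1-e^z)_+\big]=:H(\theta).$$

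The last expectation is over $\xi\sim N_d(0,s^2I_d)$, and its integrand is bounded in absolute value by the integrable function $e^{|\xi|}$. So $H$ is bounded. It does not depend on $m$ and, by rotational symmetry, depends on $\theta$ only through $|\theta|$.

Take $\theta=(t,0,\dots,0)$, so that

$$\frac{p(\vartheta)}{p(\theta)}=\exp\left\{-\frac{2t\xi_1+|\xi|^2}{2\tau^2}\right\}.$$

As $t\to\infty$ with $\xi_1\ne0$, we have $z\to\xi_1$ and $\alpha^\pm\to1_{\{\xi_1<0\}}$. Dominated convergence gives

$$\lim_{|\theta|\to\infty}H(\theta)=-E(1-e^{\xi_1})_+<0.$$

Hence there are $\delta\in(0,1)$ and $G<\infty$, independent of $m$, such that $\tilde P_mV\le(1-\delta)V+G$. Iterating gives $\limsup_k\mu_{m,k}(V)\le G/\delta$. By Markov's inequality,

$$L(\{|\theta|>t\})\le Ge^{-t}/\delta.$$

Closed balls are admissible, so lemma 3 gives $A_4$. ∎
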